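# Noise Regularizes Over-parameterized Low Rank Matrix Recovery from Any Initialization, at the Optimal Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a rank $r$ positive semidefinite matrix $Y^*\in\mathbb R^{d\times d}$ from an observation with noise variance $\sigma^2$, using a square factor and randomly perturbed gradient descent (P-GD). Liu, Li, Zhou and Zhao (2022) obtained the mean square error $O(\sigma^2/d)$ for rank one, assuming weak noise, an initialization correlated with the signal, and a very small step size. We prove that the same algorithm attains the minimax rate $O(r\sigma^2/d)$ for every rank up to a constant multiple of $d$. The result holds from every initialization, with no assumption on eigengaps or on the smallest signal eigenvalue. The error stays at this level for exponentially many iterations. Lower bounds show that our step size is optimal up to a constant and our iteration count up to a logarithm. In the original rank one setting, the iteration count improves by a factor of $d^3$, up to logarithms.

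## 1 Introduction

An over-parameterized model can fit the noise in its training data, so its accuracy depends on which solution the training algorithm selects. Matrix factorization is a basic nonconvex model in which this selection can be analyzed, and two mechanisms have received most of the attention.

The first is small initialization. Gradient descent (GD) started near the origin learns low rank structure first (Li et al., 2018; Stöger and Soltanolkotabi, 2021). With noisy data and early stopping, it attains the minimax rate up to a power of the condition number (Ding et al., 2022). The second mechanism is noise in the algorithm, which can remove the influence of a large initialization (Blanc et al., 2020; Li et al., 2022). Much of this theory concerns vanishing step sizes.

Liu et al. (2022) gave a quantitative result for the second mechanism. They fit $XX^\top$, with $X\in\mathbb R^{d\times d}$, to a noisy rank one matrix, and evaluate each gradient at a randomly perturbed iterate. This reduces the mean square error from the $O(\sigma^2)$ of GD to $O(\sigma^2/d)$. They left higher rank for future work, and anticipated that it would need conditions on the eigenvalues.

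We prove the rank $r$ result without such conditions, and we determine how large the step size can be. The algorithm and its perturbation radius are unchanged. The last three rows below refer to the earlier setting ($r=1$, $\|Y^*\|=1$, $\sigma\lesssim 1/d$) and omit constants and logarithms.

| | Liu et al. (2022) | This paper |
|---|---|---|
| Rank | $1$ | any $r\le cd$ |
| Signal strength | $\gtrsim d\sigma$ | no lower bound |
| Initialization | bounded, correlated with the signal | arbitrary, including $0$ |
| Time horizon | $\eta^{-2}$ | $e^{cd}$ |
| Step size $\eta$ | $\sigma^2/d^2$ | $\sigma\sqrt d$ (optimal) |
| Iterations | $d^2/\sigma^2$ | $1/(d\sigma^2)$ (optimal) |
| Iterations at $\sigma=1/d$ | $d^4$ | $d$ |

The proof also identifies the estimator that P-GD computes: the iterates track eigenvalue soft-thresholding of the observation in spectral norm.

The closest later results are those of Orvieto et al. (2023) and Stéphanovitch and Stromme (2026). The former show that weight perturbation in linear networks induces a nuclear norm penalty in an effective objective. The latter prove that SGD with label noise solves noiseless matrix sensing from any initialization of full row rank. Their observation model is harder than ours, but their guarantee is asymptotic in the step size and gives no iteration bound.

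Section 2 sets up the problem. Section 3 gives the convergence results and Section 4 the lower bounds. Section 5 treats rectangular matrices and further literature. The appendices contain the remaining proofs.

**Notations:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_4=\|ZZ^\top\|_F^{1/2}$ for the Schatten 4-norm. For symmetric $A$, the positive and negative parts are $A_\pm\succeq0$, and $|A|=A_++A_-$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A prime denotes the value after one iteration.

## 2 Model and Algorithm

We observe $Y=Y^*+\Gamma$ and put $Y_s=(Y+Y^\top)/2$ and $\Gamma_s=(\Gamma+\Gamma^\top)/2$. P-GD on the loss $\frac14\|XX^\top-Y\|_F^2$ is the iteration

$$X_{t+1}=X_t-\eta G_t,\qquad G_t=(\tilde X_t\tilde X_t^\top-Y_s)\tilde X_t,\qquad \tilde X_t=X_t+W_t. \tag{1}$$

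All columns of all $W_t\in\mathbb R^{d\times d}$ are independent and uniform on the sphere of radius $\nu$. Define

$$\gamma^2=\nu^2/d,\quad \lambda=(2d+1)\gamma^2,\quad A=Y_s-\lambda I,\quad M=XX^\top,\quad \Delta=M-A_+ .$$

Thus $2\nu^2\le\lambda\le3\nu^2$, and $A_+$ is the soft-thresholding of $Y_s$ at level $\lambda$. Expanding (1) gives $G=(M-A)X+N$, where

$$\begin{aligned}N={}&(M-Y_s)W+XW^\top X+WX^\top X+WW^\top W\\&+(WW^\top-\nu^2I)X+X(W^\top W-\nu^2I)+(WX^\top W-\gamma^2X).\end{aligned}\tag{2}$$

Each of the seven terms has mean zero. This formula for the mean gradient is already used by Liu et al. (2022). Since $M-A=\Delta+A_-$ and $A_-A_+=0$, we have

$$(M-A)M=\Delta A_++A_-\Delta+\Delta^2, \tag{3}$$

$$\Delta'=\Delta-\eta\big(|A|\Delta+\Delta|A|+2\Delta^2\big)-\eta(NX^\top+XN^\top)+\eta^2GG^\top. \tag{4}$$

Throughout, $L$ is any number with $L\ge\max\{\|Y_s\|,\|X_0\|^2,\lambda\}$. Probabilities refer to the perturbations, with $Y$ and $X_0$ fixed.

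## 3 Convergence Analysis

We need only that the perturbation dominates the observational noise.

**Assumption 1 (Perturbation Level).** The matrix $Y^*\succeq0$ has rank at most $r$, where $r\ge1$, and $\|\Gamma_s\|\le\lambda/2$.

If $\Gamma$ has independent centered entries with sub-Gaussian norm $O(\sigma)$, then $\|\Gamma\|\le C_1\sigma\sqrt d$ with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.4.5). The noise condition then holds for $\nu^2=C_1\sigma\sqrt d$, which is the choice of Liu et al. (2022). Define

$$\eta_*=\min\Big\{\frac{\lambda}{L^2},\ \frac1\lambda\sqrt{\frac rd}\Big\},\qquad n_*=\frac1{\eta_*\lambda}=\max\Big\{\frac{L^2}{\lambda^2},\ \sqrt{\frac dr}\Big\}.$$

**Theorem 1 (Recovery by P-GD).** Suppose that Assumption 1 holds, $r\le cd$, and $0<\eta\le c\eta_*$. For every $X_0$ and $T\ge1$, with probability at least $1-CT^2e^{-cd}$,

$$\|X_tX_t^\top-Y^*\|_F^2\le4r\lambda^2\quad\text{and}\quad\|X_tX_t^\top-Y^*\|\le2\lambda$$

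for all $t$ with $\frac{C}{\eta\lambda}\log\frac1{\eta\lambda}\le t\le T$.

For $\nu^2=C_1\sigma\sqrt d$, this gives

$$\frac1{d^2}\|X_tX_t^\top-Y^*\|_F^2\le36C_1^2\,\frac{r\sigma^2}{d},$$

which is the minimax rate for rank $r$ denoising (Candès and Plan, 2011; Donoho and Gavish, 2014). With $\eta=c\eta_*$, it is reached in $O(n_*\log(2n_*))$ iterations. The rank need not be known, since the step size for $r=1$ is admissible for every $r$.

Theorem 1 follows from a statement that involves no statistical model.

**Theorem 2 (P-GD Tracks Soft-Thresholding).** Let $Y_s$ be any symmetric matrix with at most $cd$ eigenvalues above $\lambda$. Let $0<\epsilon\le\lambda$ and $0<\eta\le c\epsilon^2/(\lambda L^2)$. For every $X_0$ and $T\ge1$, with probability at least $1-CT^2e^{-cd}$, the following hold whenever $\frac C{\eta\epsilon}\log\frac1{\eta\lambda}\le t\le T$.

**Part I.** $\|\Delta_t\|\le\epsilon$.

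**Part II.** If at most $r$ eigenvalues of $Y_s$ lie outside $[-\lambda/2,\lambda/2]$, where $r\ge1$, then
$$\|\Delta_t\|_F^2\le2r\epsilon^2+C\eta^2(rL^4+d\lambda^4).$$

We prove Part I by halving $\|\Delta_t\|$ repeatedly. For Part II we then control the many directions that contain only noise. We may assume that $d$ exceeds an absolute constant, since otherwise the probability bounds are vacuous.

We begin with the perturbation. Lipschitz constants are taken in the Frobenius metric on the set $\{\|W\|\le3\nu\}$.

**Lemma 1 (Perturbation).** We have $\mathbb P(\|W\|>3\nu)\le Ce^{-cd}$. Conditioned on $\|W\|\le3\nu$, the law of $W$ is symmetric, its second moments are unchanged, and the following hold.

(i) If $\varphi$ is real valued and $\rho$-Lipschitz, then $\log\mathbb Ee^{\theta(\varphi-\mathbb E\varphi)}\le C\theta^2\gamma^2\rho^2$ for all $\theta$.

(ii) If $\varphi$ is vector valued and $\rho$-Lipschitz, and $|\theta|\gamma^2\rho^2\le c$, then
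$$\log\mathbb Ee^{\theta(\|\varphi\|^2-\mathbb E\|\varphi\|^2)}\le C\theta^2\gamma^2\rho^2\big(\mathbb E\|\varphi\|^2+\gamma^2\rho^2\big).$$

(iii) Let $\varphi=p^\top WX^\top Ww$ with $\|p\|,\|w\|\le1$. Then $\mathbb E\varphi^2\le C\gamma^4\|X\|_F^2$. If $|\theta|\gamma^2\|X\|\le c$, then also $\log\mathbb Ee^{\theta(\varphi-\mathbb E\varphi)}\le C\theta^2\gamma^4\|X\|_F^2$.

(iv) For some $m\in[0,9\nu^2]$, the entries of $H=WW^\top W-mW$ are uncorrelated with those of $W$, and $\mathbb EHH^\top\succeq c\lambda^3I$.

(v) If $U$ consists of at most $d/25$ orthonormal columns, then $\mathbb E\|W^\top USW^\top p\|^2\ge c\lambda\gamma^2\|S\|_F^2\|p\|^2$ for all $S$ and $p$.

**All proofs below use the conditioned law.** This keeps the $W_t$ independent and the terms of (2) centered. It changes the probability of any event up to time $T$ by at most $CTe^{-cd}$.

**Lemma 2 (Bounded Iterates).** If $\eta\le1/(300L)$, then $\|X_t\|^2\le100L$ for all $t$. Whenever $\|X\|^2\le100L$, we have $\|\Delta\|\le100L$ and $\|N\|\le CL\sqrt\lambda$, and $W\mapsto N$ is $CL$-Lipschitz.

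The substitution $(X,W,Y_s,\eta)\mapsto(X/\sqrt b,W/\sqrt b,Y_s/b,\eta b)$ preserves (1) and divides $\lambda$, $L$ and $\Delta$ by $b$. We call this *working at scale $b$*. We always take $b\le100L$, so that $L\ge1/100$ after rescaling.

**Lemma 3 (Linearization).** Suppose $L\ge1/100$ and $\zeta_0:=\eta L^2(1+\lambda)\le c$. Fix $\mu\in(0,1]$, and let $B=|A|+\mu I$ and $\Phi=I-\eta B$. Then $0\preceq\Phi\preceq(1-\eta\mu)I$ and $\eta\sum_{j\ge0}\Phi^{2j}\preceq B^{-1}$. For fixed $t\ge n\ge1$, the following holds outside an event of probability $2e^{-d}$. If $\|\Delta_s\|\le1$ for $t-n\le s<t$, then

$$\Big\|\Delta_t-\Phi^n\Delta_{t-n}\Phi^n-2\eta\sum_{j=0}^{n-1}\Phi^j\big(\mu\Delta_{t-1-j}-\Delta_{t-1-j}^2\big)\Phi^j\Big\|\le\frac{C\sqrt{\zeta_0}}\mu .$$

Because $\mu\Delta-\Delta^2\preceq\mu^2I/4$, this lemma bounds $\Delta_t$ from above. A lower bound requires P-GD to leave saddle points, which is the subject of Section 3.1. Together the two arguments give the next lemma.

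**Lemma 4 (Halving the Error).** Assume the hypotheses of Theorem 2. Let $\epsilon\le b\le100L$ and $n=\lceil\frac C{\eta b}\log\frac1{\eta\lambda}\rceil$. For fixed $t\ge2n$, the following holds outside an event of probability $Cne^{-cd}$. If $\|\Delta_s\|\le b$ for $t-2n\le s\le t$, then $\|\Delta_t\|\le b/2$.

Let $\Pi_0$ be the spectral projector of $Y_s$ for the interval $[-\lambda/2,\lambda/2]$.

**Lemma 5 (Noise Directions).** Suppose $\operatorname{rank}(I-\Pi_0)\le r$, $r\ge1$, and $\eta\le1/(300L)$. Let $n=\lceil\frac2{\eta\lambda}\log\frac1{\eta\lambda}\rceil$. For fixed $t\ge n$, the following holds outside an event of probability $e^{-cd}$. If $\|\Delta_s\|\le\lambda$ for $t-n\le s\le t$, then
$$\|\Pi_0\Delta_t\Pi_0\|_F\le C\eta(\sqrt rL^2+\sqrt d\lambda^2).$$

*Proof of Theorem 2.* By Lemma 2, $\|\Delta_t\|\le100L$ at all times. Apply Lemma 4 at every level $b_j=100L2^{-j}>\epsilon$, with window parameter $n_j$, and at every admissible $t\le T$. By induction, $\|\Delta_t\|\le b_{j+1}$ for $2(n_0+\dots+n_j)\le t\le T$. The sum of all the $n_j$ is at most $\frac C{\eta\epsilon}\log\frac1{\eta\lambda}$, which we may assume is at most $T$. A union bound proves Part I.

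Part II follows from Lemma 5, after enlarging $C$, because
$$\|\Delta\|_F^2\le2\|(I-\Pi_0)\Delta\|_F^2+\|\Pi_0\Delta\Pi_0\|_F^2.\qquad\square$$

*Proof of Theorem 1.* By Weyl's inequality, $Y_s\succeq-\lambda I/2$ and at most $r$ eigenvalues of $Y_s$ exceed $\lambda/2$. Hence $0\preceq A_-\preceq3\lambda I/2$, and $A_+-Y^*=\Gamma_s-\lambda I+A_-$ has its spectrum in $[-3\lambda/2,\lambda]$. As a difference of two positive semidefinite matrices of rank at most $r$, it has at most $r$ eigenvalues of each sign. Therefore

$$\|A_+-Y^*\|\le\tfrac32\lambda,\qquad\|A_+-Y^*\|_F^2\le\tfrac{13}4r\lambda^2. \tag{5}$$

Theorem 2 with $\epsilon=\lambda/10$ gives $\|\Delta_t\|\le\lambda/10$ and $\|\Delta_t\|_F^2\le0.03\,r\lambda^2$ when $c$ is small. The claims follow, since $\sqrt{13/4}+\sqrt{0.03}<2$. $\square$

### 3.1 Resolvent Theorem

Near a saddle point, the gradient noise is highly anisotropic. Components that have already been learned generate large fluctuations, while the noise that seeds a missing component can be much smaller. A worst-case bound on $N$ is therefore too crude at the step size $\eta_*$. The large fluctuations, however, act mostly by left multiplication on the signal part of $X$, and a resolvent is nearly insensitive to them.

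Let $\Lambda$ be the diagonal matrix of the positive eigenvalues of $A$, and let $U$ contain corresponding orthonormal eigenvectors. For a constant $a>0$, define

$$\ell^2=1+\lambda^2+\gamma^2\operatorname{tr}\Lambda,\qquad\alpha=a\eta\lambda\ell^2,\qquad f(X,v)=v^\top(U^\top XX^\top U+\alpha I)^{-1}v .$$

**Theorem 3.** There are absolute constants $a,c_1>0$ and $0<\kappa\le1/25$ with the following property. Suppose that $L\ge1/100$, that $U$ has at most $c_1d$ columns, and that $\zeta:=\eta L^2(\lambda+\lambda^{-1})\le c_1$. Let $\|X\|^2\le100L$, $-I\preceq\Delta\preceq\kappa I$, and $v^\top\Lambda v\le20\|v\|^2$. Then, for $q=\kappa d$,

$$\Big(\mathbb E\,f\big(X',(I+\eta\Lambda)v\big)^q\Big)^{1/q}\le\Big(1+\frac\eta{100}\Big)f(X,v)+2\eta\|v\|^2 .$$

The test vector grows while $f$ barely changes, so the resolvent must shrink. No lower bound on $U^\top X$ is needed. The moment of order $\kappa d$ gives exponentially small failure probabilities. The proof is in Appendix A.

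## 4 Lower Bounds

Neither term in $\eta_*$ can be improved. The first reflects fluctuations of the learned eigenvectors, and the second reflects fluctuations in the noise directions. We consider step sizes up to order $1/L$, the order at which unperturbed GD loses linear stability at a solution.

**Theorem 4 (Optimality).** Let $Y^*=\frac L2U_*U_*^\top$, where $U_*$ has $r$ orthonormal columns and $1\le r\le d/4$. Let $\|\Gamma_s\|\le\lambda/2$, $\lambda\le L$, and $0<\eta\le c/L$.

**Part I.** For each $K\ge1$ there is a constant $C_K$, depending only on $K$, with the following property. If $\eta\ge C_K\eta_*$, then for all $X_0$ with $\|X_0\|^2\le L$, all $t_0\ge0$ and all $n\ge1$,

$$\mathbb P\Big(\max_{t_0\le t\le t_0+n}\|X_tX_t^\top-Y^*\|_F^2\le K^2r\lambda^2\Big)\le\frac{C_Kn_*}n+C(t_0+n)e^{-cd}.$$

**Part II.** Let $n=\lfloor c/(\eta\lambda+\eta^2L^2)\rfloor$. There is an $X_0$ with $\|X_0\|^2\le L$ such that, with probability at least $1-Cne^{-cd}$,
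$$\|X_tX_t^\top-Y^*\|_F^2\ge d\lambda^2/32\quad\text{for all }t\le n .$$

Fix $K$ and suppose $r<d/(32K^2)$. By Part I, step sizes above $C_K\eta_*$ cannot maintain the error $K^2r\lambda^2$ for much longer than $n_*$ iterations. For smaller step sizes we have $\eta\lambda+\eta^2L^2\le C_K(1+C_K)/n_*$. Part II then shows that reaching this error takes $\Omega_K(n_*)$ iterations from a worst-case initialization. Theorem 1 matches this up to a logarithm. The proof is in Appendix C.

## 5 Discussions

**Rectangular Matrix Recovery:** Theorem 2 allows indefinite matrices, so it applies to symmetric dilations.

**Corollary 5.** Let $Y=Y^*+\Gamma\in\mathbb R^{d_1\times d_2}$ and $d=d_1+d_2$. Suppose $\operatorname{rank}Y^*\le r$, $1\le r\le cd$, and $\|\Gamma\|\le\lambda/2$. Run (1) on $Y_s=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$ with $\eta\le c\eta_*$, and write $X_t=\frac1{\sqrt2}\binom{U_t}{V_t}$. Then $\|U_tV_t^\top-Y^*\|_F^2\le9r\lambda^2$, with the probability and time range of Theorem 1.

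*Proof.* At most $2r$ eigenvalues of $Y_s$ lie outside $[-\lambda/2,\lambda/2]$. Theorem 2 with $\epsilon=\lambda/10$ therefore gives $\|\Delta_t\|_F^2\le0.06\,r\lambda^2$. Twice the upper right block of $A_+$ is the singular value soft-thresholding $Y_\lambda$ of $Y$. The matrix $Y_\lambda-Y^*$ has rank at most $2r$ and norm at most $3\lambda/2$. Finally, $\|U_tV_t^\top-Y_\lambda\|_F\le\sqrt2\|\Delta_t\|_F$. $\square$

Up to an additive constant, the loss here equals $\frac14\|UV^\top-Y\|_F^2+\frac1{16}\|U^\top U-V^\top V\|_F^2$. This is a balanced loss of the kind used by Ge et al. (2017), whose reduction Liu et al. (2022) suggested. The balancing term does not restrict the rank of $UV^\top$.

**Limitations:** We do not analyze the rectangular iteration without the balancing term. Our probability bounds require horizons below $e^{cd}$. They therefore say nothing when $\eta\lambda$ or the desired failure probability is exponentially small in $d$, cases that the statement of Liu et al. (2022) allows. We also exclude $r>cd$, where the observation itself already has minimax error up to a constant.

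**Related Literature:** Jin et al. (2017) and Fang et al. (2019) give general guarantees for leaving saddle points using noise. Ma et al. (2025) combine infinitesimal additive perturbations with an initialization near the low rank set. Here the perturbation is large enough to change the mean gradient, and this change is what regularizes.

Several ingredients of our proof have precedents. Splitting the factor into signal and residual follows Li et al. (2018) and Liu et al. (2022). The linearization of a Riccati flow by inversion is classical (see Yan et al., 1994), and Ben Arous et al. (2025) use Riccati comparisons for SGD on quadratic networks. Resolvent potentials for extreme eigenvalues are familiar from Batson et al. (2012). Inequality (12) is a case of the smoothness of Schatten norms (Ball et al., 1994).

## A Proof of Theorem 3

The constant $a$ is fixed in Step 4. In this appendix, $C$ may depend on $a$ but not on $\kappa$ or $c_1$. We take $\kappa$ small and $c_1\le\kappa^2$.

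**Step 1: Basic estimates.** Put $\beta=\eta^2/\alpha$. Since $L\ge\max\{\lambda,1/100\}$,

$$1+\lambda\le2\ell\le CL,\qquad\eta L^2\le\zeta,\qquad\alpha\le C\zeta\min\{1,\lambda\},\qquad\beta\lambda\ell^2=\eta/a .$$

Define
$$S=U^\top X,\quad E=X-US,\quad P=SS^\top=\Lambda+U^\top\Delta U,\quad Q=(P+\alpha I)^{-1}.$$
The matrix $EE^\top$ is a compression of $\Delta$, so $\|E\|^2\le\kappa$. From $\|\Delta\|\le1$ and $d\gamma^2\le\lambda/2$ we obtain

$$\gamma^2\|X\|_F^2\le\ell^2,\qquad1+\lambda^2+\gamma^2\|S\|_F^2\ge\ell^2/2. \tag{6}$$

By homogeneity, assume $f(X,v)=1$. Set $u=Qv$, $w=S^\top u$ and $p=\sqrt\alpha\,Uu$, so that $\|w\|^2+\|p\|^2=1$. Cauchy–Schwarz gives $\|v\|^4\le v^\top(P+\alpha I)v\le22\|v\|^2$. Also $Sw=PQv=v-\alpha u$ and $\|S^\top Sw\|^2\le v^\top Pv$. Hence

$$\|v\|^2\le22,\qquad\|Xw\|^2\le\|v\|^2+\kappa,\qquad\|X^\top Xw\|\le C. \tag{7}$$

Let $R=\tilde X\tilde X^\top-Y_s$. Since $(M-Y_s)U=(\Delta-\lambda I)U$, we have $\|RU\|^2\le C(1+L\lambda)\le CL\ell$. Define $Z=S'-S=-\eta U^\top R\tilde X$ and $h=-\eta U^\top RUu$. Then

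$$\|Z\|^2\le C\eta^2L^2\ell\le C\zeta\alpha,\qquad\|h\|^2\le C\beta L\ell,\qquad\alpha\|h\|^2\le C\zeta\eta. \tag{8}$$

**Step 2: An exact identity.** Write $v'=(I+\eta\Lambda)v$, $f'=f(X',v')$ and $\|z\|_{Q'}^2=z^\top Q'z$. Let $y=Zw-\eta\Lambda v$ and $g=Z^\top u-S'^\top h$. Completing the square, and using $P'=P+ZS^\top+S'Z^\top$, gives

$$\begin{aligned}f'&=2u^\top v'-u^\top(P'+\alpha I)u+\|v'-(P'+\alpha I)u\|_{Q'}^2\\&=1-2u^\top y-\|Z^\top u\|^2+\|y+S'Z^\top u\|_{Q'}^2 .\end{aligned}$$

Now $Z^\top u=S'^\top h+g$ and $y+S'Z^\top u=(y+S'g-\alpha h)+(P'+\alpha I)h$. When we expand, the terms $h^\top P'h$ and $2h^\top S'g$ cancel. This leaves

$$f'-1=-2u^\top y+2h^\top y-\alpha\|h\|^2-\|g\|^2+\|y+S'g-\alpha h\|_{Q'}^2. \tag{9}$$

**Step 3: A pathwise bound.** Since $\tilde X=US+E+W$, we have $g=-\sqrt\beta\,(E+W)^\top Rp-Z^\top h$. Define

$$\phi=W^\top(\Delta-\lambda I)p+W^\top WW^\top p+W^\top USW^\top p .$$

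Because $E^\top U=0$ and $X^\top p=\sqrt\alpha\,w$,

$$(E+W)^\top Rp-\phi=W^\top EW^\top p+\sqrt\alpha\,W^\top Ww+E^\top(E+W)(\sqrt\alpha\,w+W^\top p).$$

The right side has squared norm at most $C\kappa\lambda(1+\lambda)\le C\kappa\lambda\ell^2$. Together with (8), this gives

$$\|g+\sqrt\beta\,\phi\|^2\le C\kappa\eta. \tag{10}$$

Next, (2) gives $U^\top Nw=Sx_1+U^\top\psi$, where

$$\begin{aligned}x_1&=W^\top Xw+(W^\top W-\nu^2I)w,\\ \psi&=(\Delta-\lambda I)Ww+WX^\top Xw+(WW^\top-\nu^2I)Xw\\&\qquad+WW^\top Ww+(WX^\top W-\gamma^2X)w .\end{aligned}$$

We also have $y=-\eta SX^\top Xw-\eta\alpha\Lambda u-\eta U^\top Nw$ and $\alpha\Lambda u=\alpha Sw-\sqrt\alpha\,U^\top\Delta p$. Therefore $y=-\eta Sx+y_0$, with

$$x=X^\top Xw+\alpha w+x_1,\qquad y_0=\eta U^\top(\sqrt\alpha\,\Delta p-\psi).$$

By (7), $\|x\|\le C(1+\lambda)$. We now bound the terms of (9). With $\chi=p^\top\psi+\sqrt\alpha\,w^\top x_1$,

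$$\begin{aligned}-2u^\top y&=2\eta\big(\|Xw\|^2+\alpha\|w\|^2-p^\top\Delta p\big)+2\sqrt\beta\,\chi\\&\le2\eta\|v\|^2+2\eta\|\Delta p\|+2\sqrt\beta\,\chi+C\kappa\eta .\end{aligned}$$

By (8), $(h^\top Sx)^2\le C\beta L^2\ell(1+\lambda)^2\le C\zeta\le C\kappa^2$. Moreover,
$$2h^\top y_0-\alpha\|h\|^2\le\|y_0\|^2/\alpha\le2\eta^2+2\beta\|U^\top\psi\|^2 .$$

Let $\Pi$ be the projector onto the row space of $S$, so that $S'g=S'\Pi g+Z(I-\Pi)g$. We have $\|S'z\|_{Q'}\le\|z\|$ and $\|z\|_{Q'}\le\|z\|/\sqrt\alpha$ for all vectors $z$ of the appropriate size. Using (8) again,

$$\|y+S'g-\alpha h\|_{Q'}\le2\eta\|x\|+\frac{\|y_0\|}{\sqrt\alpha}+\sqrt\alpha\,\|h\|+\|\Pi g\|+C\sqrt\zeta\,\|g\| .$$

Insert these bounds into (9). The coefficient of $\|g\|^2$ is at most $-1/2$, so (10) yields

$$\begin{aligned}f'-1\le{}&2\eta\|v\|^2+2\eta\|\Delta p\|+C\kappa\eta\\&+2\sqrt\beta\,\chi-\tfrac\beta4\|\phi\|^2+C\beta\|\Pi\phi\|^2+C\beta\|U^\top\psi\|^2 .\end{aligned}\tag{11}$$

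**Step 4: Means.** All summands of $\phi$, $\psi$ and $x_1$ are centered and $C\ell$-Lipschitz by (7), with two possible exceptions: $W^\top USW^\top p$ and the centered term $(WX^\top W-\gamma^2X)w$. Lemma 1(iii) applies to the inner products of these two terms with unit vectors. Thus $\mathbb E\chi=0$, and by Lemma 1(i) and (6), every unit vector $z$ satisfies
$$\mathbb E(z^\top\phi)^2+\mathbb E(z^\top\psi)^2\le C\gamma^2\ell^2 .$$
Summing over orthonormal bases gives

$$\mathbb E\|\phi\|^2\le C\lambda\ell^2,\qquad\mathbb E\|\Pi\phi\|^2+\mathbb E\|U^\top\psi\|^2\le Cc_1\lambda\ell^2 .$$

For a lower bound, write
$$\phi=W^\top\big(\Delta p+(m-\lambda)p\big)+H^\top p+W^\top USW^\top p .$$
The three terms are orthogonal in $L^2$, by Lemma 1(iv) and parity. Lemma 1(iv)–(v), the bound $|m-\lambda|\le C\lambda$, and (6) give

$$\mathbb E\|\phi\|^2\ge c\lambda\Big(\|\Delta p\|^2+\big(\lambda^2+\gamma^2\|S\|_F^2\big)\|p\|^2\Big)\ge c_*\lambda\ell^2\|\Delta p\|^2 .$$

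Here we used $\|p\|\ge\|\Delta p\|$, and $c_*$ does not depend on $a$. Choose $a=c_*/1600$. Since $2s-c_*s^2/(4a)\le4a/c_*$ for all $s$, the right side of (11) has mean at most
$$\eta\big(2\|v\|^2+1/400+C\kappa\big).$$

**Step 5: Fluctuations.** The maps $\phi$ and $\psi$ are $\rho$-Lipschitz with $\rho^2=C(\ell^2+\lambda\|X\|^2)$. By (6), $\gamma^2\rho^2\le C\lambda\ell^2$. Also $d\beta\gamma^2\rho^2\le C\beta\lambda L^2\le C\zeta$. So Lemma 1(ii) applies to each of $\|\phi\|^2$, $\|\Pi\phi\|^2$ and $\|U^\top\psi\|^2$ with $|\theta|\le Cq\beta$. It bounds their centered log moment generating functions by $Cq\zeta\eta$.

For $\chi$, take $\theta=8q\sqrt\beta$. Then $(\theta\gamma^2\|X\|)^2\le C\beta\lambda^2L\le C\zeta$. Lemma 1(i) and (iii), with Cauchy–Schwarz, give
$$\log\mathbb Ee^{\theta\chi}\le C\theta^2\gamma^2\ell^2\le Cq\kappa\eta .$$

Hölder's inequality for the four random terms of (11) now shows that

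$$\tfrac1q\log\mathbb Ee^{q(f'-1)}\le\eta\big(2\|v\|^2+1/400+C\kappa\big).$$

Choose $\kappa$ so that $C\kappa\le1/400$. Since $f'\le e^{f'-1}$, $\|v\|^2\le22$ and $\eta\le Cc_1$, we conclude for small $c_1$ that
$$(\mathbb Ef'^q)^{1/q}\le1+\eta/100+2\eta\|v\|^2.\qquad\square$$

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 1

Write $W=\nu\,\Theta\operatorname{diag}(\|\Theta_j\|^{-1})$, where $\Theta$ is a standard Gaussian matrix with columns $\Theta_j$. We use the standard Gaussian bounds for norms and extreme singular values. With probability at least $1-Ce^{-cd}$, we have $\|\Theta\|\le2.4\sqrt d$ and all $\|\Theta_j\|\in[0.8\sqrt d,1.2\sqrt d]$. For $U$ as in (v), we also have $\sigma_{\min}(\Theta^\top U)\ge0.7\sqrt d$ with such probability. On these events, $\|W\|\le3\nu$ and $\sigma_{\min}(W^\top U)\ge\nu/2$.

The conditioned law is invariant under left orthogonal transformations and signed column permutations, and the columns still have norm $\nu$. Hence it is symmetric and $\mathbb EW_{ij}W_{kl}=\gamma^2\delta_{ik}\delta_{jl}$.

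(i) On a product of spheres of radius $\nu$ in $\mathbb R^d$, a $\rho$-Lipschitz function deviates from its mean by more than $s$ with probability at most $2e^{-cs^2/(\gamma\rho)^2}$. This follows by tensorizing the logarithmic Sobolev inequality on the sphere (Ledoux, 2001, Chapter 5). Apply it to a Lipschitz extension of $\varphi$. Conditioning at most doubles the tail, and recentering changes only the constants.

(ii) Write $\|\varphi\|=\bar\varphi+\xi$ with $\bar\varphi=\mathbb E\|\varphi\|$. The centered square equals $2\bar\varphi\xi+(\xi^2-\mathbb E\xi^2)$. By (i), the first term is sub-Gaussian with scale $C\bar\varphi\gamma\rho$, and the second is sub-exponential with scale $C\gamma^2\rho^2$. Cauchy–Schwarz finishes the proof.

(iii) We use Theorem 2.3 of Adamczak (2015). Suppose a centered random vector $z$ satisfies $\mathbb P(|\varphi(z)-\mathbb E\varphi(z)|\ge s)\le2e^{-s^2/k^2}$ for all convex 1-Lipschitz $\varphi$. Then, for every matrix $D$,

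$$\mathbb P\big(|z^\top Dz-\mathbb Ez^\top Dz|\ge s\big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{k^4\|D\|_F^2},\frac s{k^2\|D\|}\Big\}\Big).$$

By (i), this applies to $W$ with $k=C\gamma$. Our quadratic form has coefficients $D_{(ij),(kl)}=p_iX_{kj}w_l$. Thus $\|D\|_F\le\|X\|_F$ and $\|D\|\le\|X\|$, and the mean is $\gamma^2p^\top Xw$. Integrating the tail gives both claims.

(iv) By invariance, $\mathbb E(WW^\top)^j=m_jI$ for scalars $m_j$, and $\mathbb E(WW^\top W)_{ij}W_{kl}=(m_2/d)\delta_{ik}\delta_{jl}$. Take $m=m_2/m_1$. Then $H$ is uncorrelated with $W$, and $\mathbb EHH^\top=(m_3-m_2^2/m_1)I$. By the Gaussian representation, the Marchenko–Pastur law and bounded convergence, $m_j/\nu^{2j}$ tends to $1,2,5$ for $j=1,2,3$. So $m_3-m_2^2/m_1\ge\nu^6/2$ for large $d$.

(v) Let $\xi=\|SW^\top p\|$. Then $\mathbb E\xi^2=\gamma^2\|S\|_F^2\|p\|^2$, and (i) gives $\mathbb E\xi^4\le C(\mathbb E\xi^2)^2$. By Cauchy–Schwarz, the event $\sigma_{\min}(W^\top U)<\nu/2$ carries at most half of $\mathbb E\xi^2$. On its complement, $\|W^\top USW^\top p\|\ge\nu\xi/2$. $\square$

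### B.2 Proof of Lemma 2

Suppose $\|X\|\le10\sqrt L$. The map $s\mapsto s-\eta s^3$ is nonnegative and increasing on $[0,10\sqrt L]$, so
$$\|X-\eta XX^\top X\|\le10\sqrt L-1000\,\eta L^{3/2}.$$
Since $\|W\|\le3\nu\le2.2\sqrt L$,
$$\|G-XX^\top X\|\le(12.2^3-10^3+12.2)L^{3/2}<1000L^{3/2}.$$
Thus $\|X'\|\le10\sqrt L$. The bound on $\Delta$ holds because $M$ and $A_+$ both lie between $0$ and $100LI$. The claims about $N$ follow term by term from (2). $\square$

### B.3 Proof of Lemma 3

We have $\eta\|B\|\le C\eta L\le C\zeta_0\le1$. This gives the bounds on $\Phi$, because $\eta\sum_j\Phi^{2j}=B^{-1}(2I-\eta B)^{-1}$. Equation (4) can be written as

$$\Delta'=\Phi\Delta\Phi+2\eta(\mu\Delta-\Delta^2)-\eta(NX^\top+XN^\top)+\eta^2(GG^\top-B\Delta B).$$

We iterate this $n$ times and bound the contributions of the last two terms.

When $\|\Delta\|\le1$, (3) gives $\|(M-A)X\|^2=\|(M-A)M(M-A)\|\le CL^2$. By Lemma 2, the last term has norm at most $C\eta\zeta_0$. Its total contribution is at most $C\zeta_0/\mu$.

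Multiply the noise term at time $s$ by $\mathbf 1\{\|\Delta_s\|\le1\}$. Fix a unit vector $v$ and put $v_j=\Phi^jv$. The function $v_j^\top NX^\top v_j$ is conditionally centered and $CL\|X^\top v_j\|$-Lipschitz. When $\|\Delta\|\le1$,
$$\|X^\top v_j\|^2\le v_j^\top(A_++I)v_j\le v_j^\top Bv_j/\mu .$$
By Lemma 1(i), the accumulated noise tested against $v$ is sub-Gaussian with variance proxy at most

$$C\eta^2\gamma^2L^2\sum_jv_j^\top Bv_j/\mu\le C\eta\gamma^2L^2/\mu\le C\zeta_0/(\mu d).$$

A union bound over a $1/4$-net of size $9^d$ bounds its spectral norm by $C\sqrt{\zeta_0/\mu}$, with probability at least $1-2e^{-d}$. $\square$

### B.4 Proof of Lemma 4

Work at scale $b$. The product $\eta\lambda$ is unchanged. In terms of the original parameters, $\zeta=\eta L^2(\lambda/b^2+1/\lambda)\le2c$, and $\zeta_0\le2\zeta$. Take $\kappa$ from Theorem 3, then take $c$ small and the constant in $n$ large.

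**Upper bound.** Apply Lemma 3 with $\mu=\kappa$ to the windows of length $n$ that end at each $s\in[t-n,t]$. The initial term and the error term together have norm at most $\kappa/2$. Also $-(1+\kappa)I\preceq\kappa\Delta-\Delta^2\preceq\kappa^2I/4$. Hence, for all these $s$,

$$-2(1+\kappa)B^{-1}-\tfrac\kappa2I\preceq\Delta_s\preceq\kappa I .$$

**Lower bound.** Split $\mathbb R^d$ into the spectral subspaces of $A$ for $(-\infty,1/8]$, $(1/8,20)$ and $[20,\infty)$. We claim that each of the three diagonal blocks of $\Delta_t$ is at least $-I/8$. For the first block this follows from $M\succeq0$. For the third it follows from the last display, since $(1+\kappa)/10+\kappa/2\le1/8$.

For the middle block, use the coordinates given by $U$ and take $v$ supported on that block. Put $v_j=(I+\eta\Lambda)^{j-n}v$. Let $\mathcal E_j$ be the event that $-I\preceq\Delta_s\preceq\kappa I$ for $t-n\le s<t-n+j$. Let $\omega_j$ be the $L^q$ norm of $f(X_{t-n+j},v_j)\mathbf 1_{\mathcal E_j}$. Theorem 3 and Minkowski's inequality give

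$$\omega_{j+1}\le(1+\eta/100)\,\omega_j+2\eta\|v_j\|^2,\qquad\omega_0\le(1+\eta/8)^{-2n}\|v\|^2/\alpha .$$

For an eigenvalue $z\in(1/8,20)$,

$$2\eta\sum_{i\ge1}\frac{(1+\eta/100)^{i-1}}{(1+\eta z)^{2i}}\le\frac1{z-1/200}.$$

Let $D=(\Lambda_{\rm mid}-I/200)^{-1}\succeq I/20$. Since $\alpha\ge a\eta\lambda$, our choice of $n$ gives $\omega_n\le1.001\,v^\top Dv$. By Markov's inequality,
$$\mathbb P\big(\mathcal E_n,\ f(X_t,v)>1.002\,v^\top Dv\big)\le(1.001/1.002)^{\kappa d}.$$

Take a union bound over a $10^{-4}$-net of the unit sphere of the norm $(v^\top Dv)^{1/2}$. The net has at most $(3\cdot10^4)^{cd}$ points, so the failure probability remains exponentially small in $d$ when $c$ is small. With $P=U^\top M_tU$ and $Q=(P+\alpha I)^{-1}$, we obtain $Q_{\rm mid}\preceq1.004\,D$. The Schur complement formula then gives

$$(P+\alpha I)_{\rm mid}\succeq(Q_{\rm mid})^{-1}\succeq\Lambda_{\rm mid}-0.085\,I .$$

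As $\alpha\le C\zeta\le0.01$, the claim follows.

Finally, the norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Therefore $\|\kappa I-\Delta_t\|\le3(\kappa+1/8)<1/2$. Together with $\Delta_t\preceq\kappa I$, this gives $\|\Delta_t\|\le1/2$. $\square$

### B.5 Proof of Lemma 5

Let $F=\Pi_0X$, $\tilde F=\Pi_0\tilde X$, $\xi=\|FF^\top\|_F=\|\Pi_0\Delta\Pi_0\|_F$ and $V=\sqrt rL^2+\sqrt d\lambda^2$. Suppose $\|\Delta\|\le\lambda$, so that $\|\tilde F\|\le C\sqrt\lambda$. Write

$$\Pi_0G=\tilde F\tilde X^\top(I-\Pi_0)\tilde X+(\tilde F\tilde F^\top-\Pi_0Y_s)\tilde F .$$

The first term has rank at most $r$ and norm at most $CL\sqrt\lambda$. The second has norm at most $C\lambda^{3/2}$. Thus $\|\Pi_0G\|_4^2\le C\lambda V$.

Put $J=FF^\top F/\xi$, with $J=0$ if $\xi=0$. Then $\|J\|_F^2\le\xi$. For any matrix $Z$,

$$\|F+Z\|_4^2\le\|FF^\top+ZF^\top+FZ^\top\|_F+\|Z\|_4^2\le\xi+2\langle J,Z\rangle+3\|Z\|_4^2. \tag{12}$$

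The second step uses $\sqrt{\xi^2+s}\le\xi+s/(2\xi)$ and $\|ZF^\top\|_F^2\le\xi\|Z\|_4^2$.

Since $A\preceq-\lambda I/2$ on the range of $\Pi_0$,

$$\xi\,\langle J,(M-A)X\rangle=\operatorname{tr}\big((F^\top F)^2X^\top X\big)-\operatorname{tr}\big(A(FF^\top)^2\big)\ge\lambda\xi^2/2 .$$

Taking $Z=-\eta\Pi_0G$ in (12) therefore gives
$$\xi'\le(1-\eta\lambda)\xi-2\eta\langle J,N\rangle+C\eta^2\lambda V .$$
The function $\langle J,N\rangle$ is centered and $CL\sqrt\xi$-Lipschitz. For $\theta=cd/(\eta L^2)$, Lemma 1(i) yields

$$\mathbb E[e^{\theta\xi'}\mid X]\le\exp\big(\theta(1-\eta\lambda/2)\xi+C\theta\eta^2\lambda V\big).$$

Let $\mathcal E_s$ be the event that $\|\Delta\|\le\lambda$ at all times from $t-n$ to $s$. We iterate the last bound on these events, using Jensen's inequality for the power $1-\eta\lambda/2$:

$$\log\mathbb E\big[e^{\theta\xi_t}\mathbf 1_{\mathcal E_t}\big]\le\theta\big(e^{-\eta\lambda n/2}\sqrt d\,\lambda+C\eta V\big)\le C\theta\eta V .$$

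Markov's inequality finishes the proof, because $\theta\eta V\ge cd$. $\square$

## C Proof of Theorem 4

**Part I.** Put $\delta=K\sqrt r\lambda$ and
$$\mathcal K=\{X:\ \|X\|^2\le100L,\ \|M-Y^*\|_F\le\delta\}.$$
By Lemma 2, the first constraint holds at all times.

Suppose that a function $\Psi\ge0$ satisfies $\mathbb E\Psi(X')\ge\Psi(X)+\omega$ and $\Psi(X')\le\Omega$ whenever $X\in\mathcal K$, where $\omega>0$. Optional stopping then bounds the expected exit time from $\mathcal K$ by $\Omega/\omega$. By Markov's inequality, it suffices to find such a $\Psi$ with $\Omega/\omega\le CK^2n_*$.

Let $\Pi_*=I-U_*U_*^\top$, $F=\Pi_*X$ and $S=U_*^\top X$. On $\mathcal K$, equations (3) and (5) give

$$\|F\|_4^2\le\delta,\quad\|\Delta\|_F\le3\delta,\quad\|(M-A)M\|_F\le CL\delta,\quad\|(M-A)X\|_4^2\le CL^2\delta. \tag{13}$$

*Case 1: $\eta\lambda\ge C_K\sqrt{r/d}$.* Take $\Psi=\|F\|_F^2$, which is at most $\sqrt d\,\delta$ on $\mathcal K$. Then

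$$\mathbb E\Psi(X')-\Psi(X)=-2\eta\langle\Pi_*M,M-A\rangle+\eta^2\,\mathbb E\|\Pi_*G\|_F^2 .$$

The inner product is at most $\delta(\delta+\frac32\sqrt d\lambda)\le3K^2\sqrt{rd}\,\lambda^2$. The matrix $G-H$ is a sum of terms that are even or linear in $W$. So Lemma 1(iv) gives $\mathbb E\|\Pi_*G\|_F^2\ge\mathbb E\|\Pi_*H\|_F^2\ge cd\lambda^3$. For large $C_K$ we may therefore take $\omega=c\eta^2d\lambda^3$.

By (13) and Lemma 2, $\|G\|_F^2\le CKdL^2\lambda$. We may take $\Omega=2\sqrt d\,\delta+CK\eta^2dL^2\lambda$, and then

$$\frac\Omega\omega\le CK\Big(\frac{\sqrt{r/d}}{(\eta\lambda)^2}+\frac{L^2}{\lambda^2}\Big)\le CKn_* .$$

*Case 2: $\eta\ge C_K\lambda/L^2$.* Since $\eta L\le1$, we have $L\ge C_K\lambda$. Take $\Psi=\|D\|_F^2$ with $D=\Pi_*MU_*$, so that $\|D\|_F\le\delta$ on $\mathcal K$. We claim that

$$D'=D-\eta\,\Xi+\mathcal R,\qquad\Xi=\Pi_*WX^\top XS^\top,\qquad\|\mathcal R\|_F\le C\eta L\delta. \tag{14}$$

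To check this, expand (4) using (2). We use (13), the bound $\|S\|_F\le C\sqrt{rL}$, and Hölder's inequality for Schatten norms.

- The drift contributes at most $2\eta\|(M-A)M\|_F\le C\eta L\delta$.
- We have $\|\Pi_*(M-Y_s)WS^\top\|_F\le C(\delta+\sqrt r\lambda)\sqrt{\lambda L}\le CL\delta$.
- Both $FW^\top XS^\top$ and $FN^\top U_*$ have Frobenius norm at most $C\|F\|_4\,r^{1/4}L\sqrt\lambda\le CL\delta$.
- The last four terms of (2) have spectral norm at most $C\lambda\sqrt L$. They contribute at most $C\sqrt r\lambda L\le CL\delta$ to $\|\Pi_*NS^\top\|_F$.
- Finally, $\|GG^\top U_*\|_F\le\big(\|(M-A)X\|_4+r^{1/4}\|N\|\big)^2\le CL^2\delta$, and $\eta^2L^2\le\eta L$.

This proves (14). The matrix $\Xi$ is centered and $\|\Xi\|_F^2\le Cr\lambda L^3$. By Jensen's inequality,

$$\mathbb E\|\Xi\|_F^2=\gamma^2(d-r)\operatorname{tr}(U_*^\top M^3U_*)\ge c\lambda r(L/2-K\lambda)^3\ge cr\lambda L^3 .$$

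Hence $\mathbb E\Psi(X')-\Psi(X)\ge c\eta^2r\lambda L^3-C\eta L\delta^2$. For large $C_K$ we may take $\omega=c\eta^2r\lambda L^3$ and $\Omega=C(\delta^2+\eta^2r\lambda L^3)$. Then $\Omega/\omega\le C+CK^2L/\lambda\le CK^2n_*$.

**Part II.** Let $b=\max\{\lambda,C_2\eta L^2\}$, where $C_2$ is a large absolute constant. For small $c$ we have $b\le L$ and $n\le1/(50\eta b)$. Choose
$$X_0=(A_++\tfrac b2\Pi_0)^{1/2},$$
which satisfies $\|X_0\|^2\le L$.

At scale $b$ we have $\Delta_0=\Pi_0/2$, $\lambda\le1$ and $\zeta_0\le2/C_2$. Apply Lemma 3 with $\mu=1$ to every window $[0,t]$ with $t\le n$. By induction on $t$,

$$\|\Delta_t-\tfrac12\Phi^{2t}\Pi_0\|\le4\eta t+C\sqrt{\zeta_0}\le\tfrac18 ,$$

and this bound maintains the hypothesis $\|\Delta_t\|\le1$.

On the range of $\Pi_0$ we have $B\preceq\frac52I$, and so $\Phi^{2t}\succeq0.9\,I$ there. In the original units, $z^\top M_tz\ge b/4$ for every unit vector $z$ in that range. Its intersection with $\ker Y^*$ has dimension at least $d-2r\ge d/2$. Therefore
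$$\|M_t-Y^*\|_F^2\ge\frac d2\cdot\frac{b^2}{16}\ge\frac{d\lambda^2}{32}.\qquad\square$$
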